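\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\eop}{\hfill$\square$}
\newcommand{\TM}{{\cal T}_M}
\newcommand{\BM}{{\cal B}_M}

\title{A short proof that all-instances termination\\ of chase is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Gogacz and Marcinkowski proved that all-instances termination of Oblivious
Chase is undecidable, and r.e.-hard, for single-head Tuple Generating
Dependencies over ternary signatures. We give a shorter proof. It is a direct
reduction from the halting problem for two-counter machines, with one rule for
each instruction and three more rules. No arithmetic is encoded, and each
direction is an induction along the computation of the machine. The same proof
covers Semi-Oblivious and Standard Chase.

A variant of the construction reproves the theorem of Bednarczyk, Ferens and
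Ostropolski-Nalewaja that binary signatures are enough.
\end{abstract}

\section{Introduction}

Chase repairs a database that violates some constraints by adding what is
missing. It was introduced as a tool for reasoning about dependencies [MMS79],
and later became the basic algorithm of data exchange [FKMP05].

A {\bf Tuple Generating Dependency} (TGD) is a rule
$$\Phi(\bar x,\bar y)\Rightarrow\exists\bar z\;\Psi(\bar x,\bar z),$$
where the body $\Phi$ and the head $\Psi$ are conjunctions of relational atoms,
without constants or equality. It is {\em single-head} if $\Psi$ is one atom. A
{\em program} is a finite set of TGDs. A {\em trigger} is a rule together with
values for $\bar x,\bar y$ that make its body true. To {\em fire} it means to
create fresh elements, called {\em nulls}, for $\bar z$, and to add the atoms
of the head.

A {\em run} of chase starts from a finite database instance $D$ and fires
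triggers one by one. Oblivious Chase may fire any trigger that has not been
fired yet. Semi-Oblivious Chase fires at most one trigger for each rule and
each value of $\bar x$. Standard Chase fires a trigger only if
$\exists\bar z\,\Psi$ is still false. A run {\em terminates} if it reaches a
point where nothing may be fired. The three variants share two properties that
we will use: no trigger is fired twice, and a terminating run ends with a
finite structure satisfying all the rules.

The {\bf all-instances termination problem} asks, for a given program, whether
every run on every finite instance is finite.

For a given instance, termination was shown to be undecidable in [DNR08] and
[M09]. All-instances results for Core Chase, and for the existence of a
terminating Standard Chase run, appeared in [GO13]. The problem stated above
was settled by Gogacz and Marcinkowski [GM14], for single-head TGDs of arity
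three. Bednarczyk, Ferens and Ostropolski-Nalewaja [BFO20] lowered the arity to
two. Recently Larroque and Mani\`ere [LM26] adapted the construction of [GM14],
keeping its arithmetical encoding, to a class of programs with decidable query
entailment.

\subsection{Our contribution}

We give a new proof of the main theorem of [GM14], together with the two
extensions stated there.

\begin{theorem}\label{main}
All-instances termination of Oblivious Chase is r.e.-hard, and hence
undecidable, for programs of single-head TGDs with relations of arity at most
three. The same holds for Semi-Oblivious and for Standard Chase.
\end{theorem}

The whole proof is in Section~\ref{ternary}. The only result it relies on is
Minsky's theorem on two-counter machines, which is also the starting point of
[GM14]. Section~\ref{binary}, which is not needed for Theorem~\ref{main}, shows
that the method also yields the theorem of [BFO20]:

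\begin{theorem}\label{bin}
Theorem~\ref{main} remains true for relations of arity at most two.
\end{theorem}

\section{Techniques}

{\bf What we keep.} The difficulty is that $D$ may contain any atoms at all, so
it can lie about the computation we try to simulate. The extreme case is an
element $a$ such that $R(a,\ldots,a)$ holds for every relation $R$. This is the
critical instance of [M09], called the {\em well of positivity} in [GM14]. The
idea of [GM14] is to grow a path out of the well, to represent numbers as
distances on this path, and to let an element extend the path only if a
computation started at this element reaches the well. We keep this idea. We
also borrow the two-element instance used in [GM14] for Standard Chase.
Simulating counter machines by Datalog rules over a successor relation is
older; see [GMSV93].\smallskip

\noindent
{\bf What we drop.} In [GM14] and [LM26] the computation goes forward, and one
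argument of each of its atoms names the element that started it. The machine
gets a third counter, so that an infinite computation is unbounded. A
configuration is then packed into a product of prime powers, and a step becomes
an application of a Conway function. The program has to implement
multiplication and remainders, with exponentially many rules. Finally, the
critical instance theorem of [M09] is used to pass from one instance to all of
them. We need none of these steps.\smallskip

\noindent
{\bf Backward rules and a moving zero.} We represent a configuration by three
pebbles $x,y,z$ on the path. The counters are the distances from $x$ to $y$ and
from $x$ to $z$. In each step of the machine, $x$ moves one edge towards $D$,
so it is both the zero of the counters and a clock.

Our rules derive a configuration {\em from its successor}. To justify the
initial configuration one must therefore justify the next one, and so on. If
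the machine runs forever, all three pebbles end up in the well, where
everything is true. If it halts while the pebbles are still on nulls, then
nothing justifies the last configuration: there is no rule for it, and $D$
cannot lie about nulls. It does not matter which element started the
computation, so no argument is spent on its name.

\section{Proof of Theorem \ref{main}}\label{ternary}

\subsection{The problem to be reduced}

A {\em two-counter machine} $M$ consists of a finite set $Q$ of states, an
initial state $q_0$, and a partial function
$$\delta: Q\times\{0,1\}^2\to Q\times\{-1,0,1\}^2 .$$
An equality $\delta(q,i,j)=(r,\alpha,\beta)$ is called an {\em instruction}. It
applies to a configuration $(q,m,n)\in Q\times\mathbb N^2$ when $i=\min(m,1)$
and $j=\min(n,1)$, and it leads to $(r,m+\alpha,n+\beta)$. Empty counters are
not decremented: we require $\alpha\geq -i$ and $\beta\geq -j$.

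Let $(q_s,m_s,n_s)$ be the configuration reached from $(q_0,0,0)$ after $s$
steps. Clearly $m_s,n_s\leq s$. The machine {\em halts at time $t$} if no
instruction applies to $(q_t,m_t,n_t)$. By Minsky's theorem [M67, Chapter 14],
the set of machines that halt is r.e.-hard under many-one reductions.

\subsection{The program $\TM$}

The signature has two binary relations, $E$ and $L$, and a ternary relation
$P_q$ for each $q\in Q$. For a binary relation $R$, we write $R^k(u,v)$ in a
rule for a path of $k$ atoms of $R$ from $u$ to $v$, through fresh variables.
For $k=0$ this means that there is no atom and that $u$ and $v$ are the same
variable.

The program $\TM$ has the three rules
\begin{align}
P_{q_0}(x,x,x)&\Rightarrow\exists w\;E(w,x) \tag{e}\\
E(x,y)&\Rightarrow L(x,y) \tag{d1}\\
E(x,y),\,L(y,z)&\Rightarrow L(x,z) \tag{d2}
\end{align}
and, for each instruction $\delta(q,i,j)=(r,\alpha,\beta)$, the rule
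\begin{multline}
L^i(x,y),\;L^j(x,z),\;E(x,x'),\;E^{1+\alpha}(y,y'),\;E^{1+\beta}(z,z'),\\
P_r(x',y',z')\;\Rightarrow\;P_q(x,y,z). \tag{d3}
\end{multline}
For example, the instruction $\delta(q,0,1)=(r,1,-1)$ gives
$$L(x,z),\,E(x,x'),\,E(x,u),\,E(u,y'),\,P_r(x',y',z)\;\Rightarrow\;P_q(x,x,z).$$

When (e) creates $w$ for $x$, we call $w$ a {\em child} of $x$, and $x$ the
{\em parent} of $w$. The elements of $D$ have {\em depth} $0$, and a child is
one deeper than its parent. In every run, on every instance $D$:

\begin{itemize}
\item[(A)] Each element has at most one child, because the body of (e) has one
variable.
\item[(B)] Each $E$-atom outside $D$ leads from a null to its parent, because
only (e) produces $E$-atoms.
\item[(C)] $L(u,u)$ is false for every null $u$. Indeed, every atom $E(u,v)$ or
$L(u,v)$ has the property that $v$ is an element of $D$ or has smaller depth
than $u$. This is true in $D$, and (e), (d1) and (d2) preserve it.
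\end{itemize}

\subsection{Correctness of the reduction}

In both directions we consider an $E$-path $x_0,x_1,x_2,\ldots$ and represent
the configuration of $M$ at time $s$ by the atom
$$F_s\;=\;P_{q_s}(x_s,\;x_{s+m_s},\;x_{s+n_s}).$$
Notice that $F_0$ is the body of (e) for $x=x_0$.

\begin{lemma}\label{halts}
If $M$ halts, then every run of $\TM$ on every finite instance $D$ is finite.
\end{lemma}

\begin{proof}
Let $M$ halt at time $t$, and consider the structure built by some run. Suppose
that an element $x_0$ of depth greater than $2t$ has a child. Let $x_{k+1}$
denote the parent of $x_k$. Then $x_0,\ldots,x_{2t}$ are distinct nulls, and
$F_0$ holds. We claim that
\begin{center}
if $s\leq t$ and $F_s$ holds, then $s<t$ and $F_{s+1}$ holds.
\end{center}

The atom $F_s$ contains a null, so it was produced by (d3), for some
instruction $\delta(q_s,i,j)=(r,\alpha,\beta)$. If $i=0$ then
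$x_s=x_{s+m_s}$, so $m_s=0$. If $i=1$ then $L(x_s,x_{s+m_s})$ holds, so $m_s>0$
by (C). The same goes for $j$ and $n_s$. Hence this instruction applies to
$(q_s,m_s,n_s)$, which means that $s<t$ and
$$(q_{s+1},m_{s+1},n_{s+1})=(r,\,m_s+\alpha,\,n_s+\beta).$$
By (B), the $E$-paths in the body of the rule end at
$$x'=x_{s+1},\qquad y'=x_{s+1+m_{s+1}},\qquad z'=x_{s+1+n_{s+1}},$$
since all these indices are at most $2t$. So the atom $P_r(x',y',z')$ of the
body is $F_{s+1}$, and the claim is proved.

By induction $F_t$ holds, and then the claim gives $t<t$, a contradiction. Thus
no element has depth greater than $2t+1$. By (A) there are finitely many
elements. So there are finitely many triggers, and none is fired twice.\eop
\end{proof}

Let $D^*$ be the instance with two elements $a$ and $b$, consisting of
$E(b,a)$ and of $R(a,\ldots,a)$ for every relation $R$.

\begin{lemma}\label{runs}
If $M$ does not halt, then no run of $\TM$ on $D^*$ terminates.
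\end{lemma}

\begin{proof}
Suppose that some run terminates. Its result is finite and satisfies $\TM$.
Start at $b$ and go from parent to child until a childless element $x_0$ is
reached. Let $x_0,x_1,\ldots,x_N=b$ be the way back, and put $x_k=a$ for $k>N$.
Then $E(x_k,x_{k+1})$ holds for all $k$. By (d1) and (d2), $L(x_k,x_l)$ holds
whenever $k<l$.

The atom $F_{N+1}$ holds, because all its arguments equal $a$. Moreover
$F_{s+1}$ implies $F_s$ for each $s$. To see this, take rule (d3) for the
instruction executed at time $s$. Let $x,y,z$ be the arguments of $F_s$, and
let $x',y',z'$ be those of $F_{s+1}$. The two tests $L^i(x,y)$ and $L^j(x,z)$
are satisfied because the instruction applies. The three $E$-paths exist
because the indices grow by $1$, $1+\alpha$ and $1+\beta$.

Hence $F_0$ holds, and by (e) so does $E(w,x_0)$ for some $w$. This atom is not
in $D^*$, since $x_0\neq a$. By (B), $w$ is a child of $x_0$, a
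contradiction.\eop
\end{proof}

The program $\TM$ is computable from $M$, its rules are single-head, and its
relations have arity at most three. Lemmas~\ref{halts} and~\ref{runs} hold for
each of the three chase variants, and show that chase terminates on all
instances if and only if $M$ halts. This proves Theorem~\ref{main}.\eop

\section{Proof of Theorem \ref{bin}}\label{binary}

With binary relations there is no room for the pebble $x$. So we grow a tree,
with edges $A$ and $B$, and let each counter carry its own zero. A node stands
for the number $c$ if its path towards $D$ begins with $c$ edges $B$ followed
by an edge $A$.

Using a tree as the workspace, and relating its nodes by a local change
followed by copying, as in (b1) and (b2) below, comes from Section~4 and
Appendix~C of the arXiv version of [GM14]. As far as we recall, the proof in
[BFO20] also grows a tree, on which it evaluates a Conway function.

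\subsection{The program $\BM$}

The relations $A$, $B$, $I$ and $P_q$, for $q\in Q$, are binary, and $K$ is
unary. In the following rules $C$ ranges over $\{A,B\}$:
\begin{align}
K(x)&\Rightarrow\exists w\;C(w,x) \tag{e$'$}\\
C(x,p),\,A(y,p),\,P_{q_0}(y,y)&\Rightarrow K(x) \tag{b0}\\
A(y,x),\,C(x,p),\,B(y',v),\,A(v,p)&\Rightarrow I(y,y') \tag{b1}\\
B(y,v),\,B(y',v'),\,I(v,v')&\Rightarrow I(y,y') \tag{b2}
\end{align}
Write $T_0$ for $A$ and $T_1$ for $B$. For each instruction
$\delta(q,i,j)=(r,\alpha,\beta)$ there is also the rule
\begin{multline}
T_i(y,y_1),\;T_j(z,z_1),\;I(y,u),\;B^{1-\alpha}(u,y'),\;
I(z,v),\;B^{1-\beta}(v,z'),\\
P_r(y',z')\;\Rightarrow\;P_q(y,z). \tag{b3}
\end{multline}

Parents and depth are defined as before. Each element now has at most one
$A$-child and at most one $B$-child. Every atom $C(w,x)$ outside $D$ says that
$w$ is the $C$-child of $x$.

Given a path $x_0,x_1,\ldots$, let $[k,c]$ be the element, if there is one,
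reached from $x_k$ by going to the $A$-child and then $c$ times to the
$B$-child. The configuration at time $s$ is now represented by
$$G_s\;=\;P_{q_s}\bigl([s+1,m_s],\,[s+1,n_s]\bigr).$$

\subsection{Correctness of the reduction}

\begin{lemma}\label{bhalts}
If $M$ halts, then every run of $\BM$ on every finite instance is finite.
\end{lemma}

\begin{proof}
Let $M$ halt at time $t$. Suppose that $K(x_0)$ holds for some $x_0$ of depth
greater than $t+1$, and let $x_{k+1}$ denote the parent of $x_k$. Then
$x_0,\ldots,x_{t+1}$ are nulls. First we show, by induction on $c$:
\begin{equation}
\text{if $k\leq t$ and $I([k,c],u)$ holds, then $u=[k+1,c+1]$.}\tag{$\dagger$}
\end{equation}
For $c=0$ the null $[k,c]$ is an $A$-child. So the atom was produced by (b1),
with $x=x_k$ and $p=x_{k+1}$, and $u=[k+1,1]$. For $c>0$ it is a $B$-child. So
the atom was produced by (b2), with $v=[k,c-1]$. By induction $v'=[k+1,c]$, and
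$u$ is the $B$-child of $v'$.

The atom $K(x_0)$ was produced by (b0), with $p=x_1$ and $y=[1,0]$, so $G_0$
holds. Suppose $G_s$ holds for some $s\leq t$. Its arguments are nulls, so it
was produced by (b3), for some instruction
$\delta(q_s,i,j)=(r,\alpha,\beta)$. The atoms $T_i$ and $T_j$ force
$i=\min(m_s,1)$ and $j=\min(n_s,1)$. So this instruction is executed at time
$s$, and $s<t$. By ($\dagger$) we have $u=[s+2,m_s+1]$, and therefore
$y'=[s+2,m_s+\alpha]$. In the same way $z'=[s+2,n_s+\beta]$. Thus $G_{s+1}$
holds.

For $s=t$ we reach a contradiction. So no element has depth greater than $t+2$.
Each element has at most two children, so there are finitely many elements and
finitely many triggers.\eop
\end{proof}

Let $D^{**}$ consist of $A(b,a)$ and of $R(a,\ldots,a)$ for every relation $R$.

\begin{lemma}\label{bruns}
If $M$ does not halt, then no run of $\BM$ on $D^{**}$ terminates.
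\end{lemma}

\begin{proof}
Suppose that some run terminates. In the finite tree formed by $b$ and its
descendants, take an element $x_0$ with fewer than two children, of the least
possible depth $N$. Let $x_0,\ldots,x_N=b$ be its path to $b$. For $c<k\leq N$
the element $[k,c]$ exists, because the tree is full down to depth $N$ and
$N-k+1+c\leq N$. For $k>N$ we put $x_k=a$ and, overriding the earlier
definition, $[k,c]=a$ for all $c$.

Now each $x_k$ has an $A$-edge or a $B$-edge to $x_{k+1}$. We also have
$A([k,0],x_k)$ for $k\geq1$, and $B([k,c],[k,c-1])$ for $0<c<k$. Hence (b1) and
(b2) give $I([k,c],[k+1,c+1])$ for all $c<k$. Since $m_s,n_s<s+1$, rule (b3)
for the instruction executed at time $s$, with $u=[s+2,m_s+1]$ and
$v=[s+2,n_s+1]$, shows that $G_{s+1}$ implies $G_s$.

The atom $G_N$ holds, as both its arguments equal $a$. So $G_0$ holds, and (b0)
gives $K(x_0)$. By (e$'$) there are atoms $A(w,x_0)$ and $B(w',x_0)$. They are
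not in $D^{**}$, since $x_0\neq a$. So $x_0$ has two children, a
contradiction.\eop
\end{proof}

The program $\BM$ is computable from $M$, single-head, and of arity at most
two. So Lemmas~\ref{bhalts} and~\ref{bruns} prove Theorem~\ref{bin}.\eop

\section{References}

{\small
\noindent
[BFO20] B. Bednarczyk, R. Ferens, P. Ostropolski-Nalewaja, {\em All-instances
oblivious chase termination is undecidable for single-head binary TGDs};
Proc.\ of IJCAI 2020, 1719--1725.

\noindent
[DNR08] A. Deutsch, A. Nash, J. Remmel, {\em The chase revisited}; Proc.\ of
PODS 2008.

\noindent
[FKMP05] R. Fagin, P. G. Kolaitis, R. J. Miller, L. Popa, {\em Data exchange:
semantics and query answering}; Theoretical Computer Science 336(1), 2005,
89--124.

\noindent
[GM14] T. Gogacz, J. Marcinkowski, {\em All-instances termination of chase is
undecidable}; Proc.\ of ICALP 2014; arXiv version, January 2014.

\noindent
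[GMSV93] H. Gaifman, H. Mairson, Y. Sagiv, M. Y. Vardi, {\em Undecidable
optimization problems for database logic programs}; Journal of the ACM 40(3),
1993, 683--713.

\noindent
[GO13] G. Grahne, A. Onet, {\em Anatomy of the chase}; arXiv:1303.6682, 2013.

\noindent
[LM26] L. Larroque, Q. Mani\`ere, {\em Will my favorite chases terminate if
evaluating conjunctive queries does? One does not simply decide this};
arXiv:2605.12349, 2026.

\noindent
[M09] B. Marnette, {\em Generalized schema-mappings: from termination to
tractability}; Proc.\ of PODS 2009.

\noindent
[M67] M. L. Minsky, {\em Computation: Finite and Infinite Machines};
Prentice-Hall, 1967.

\noindent
[MMS79] D. Maier, A. O. Mendelzon, Y. Sagiv, {\em Testing implications of data
dependencies}; ACM Transactions on Database Systems 4(4), 1979, 455--469.
}

\end{document}
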